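# Limits of Robustness of the Data-Selective Volterra NLMS Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-selective Volterra normalized least-mean-square (DS-VNLMS) algorithm satisfies an energy bound for every error threshold $\bar\gamma$, and it has therefore been described as robust however it is tuned. In this paper, we determine how much robustness remains when the input is quantized and $\bar\gamma$ is below the noise bound $C$. Consider a filter of fixed order $P\ge2$ with $D$ coefficients and integer inputs of magnitude at most $q$. First, we prove that the noise never adds more than $(C-\bar\gamma)(4q^P\sqrt D)^D$ to the coefficient error. Then, we construct a periodic input for which the error reaches $(C-\bar\gamma)(q^P\sqrt D)^{(1-o(1))D}$ as the memory grows. In particular, the worst-case noise gain for binary inputs is $D^{(1/2+o(1))D}$. The lower bound holds for every estimate that fits the data within the threshold. Moreover, the linear growth of the squared error allowed by the energy bound is attained, up to a polynomial factor in $D$, at a horizon of $D^{(1-o(1))D}$ iterations.

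## I. Introduction

Adaptive Volterra filters identify nonlinear systems online, at the price of a large number of coefficients. Data selection lowers this price by skipping the update whenever the output error is within a threshold $\bar\gamma$ [1], [2].

Following the analysis of linear filters in [3], Sharafi and Maarefparvar [4] proved two properties of the DS-VNLMS algorithm. An energy inequality holds for every $\bar\gamma$, and the coefficient error never increases if $\bar\gamma$ is at least twice the noise bound $C$. The projection argument of [1] shows that $\bar\gamma\ge C$ already suffices for the second property. For $\bar\gamma<C$ and persistent noise, however, the energy inequality lets the squared error grow linearly in time. We ask how far this guarantee can be improved.

Unbounded parameter drift is a classical phenomenon for real-valued inputs [5]. A digital filter sees only finitely many regressors, and projections onto finitely many hyperplanes or polyhedra have bounded orbits [6]–[9]. Hence, a bound that is uniform in time exists, and the question is its size. We show that the best possible bound is

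$$
(C-\bar\gamma)\,\big(q^P\sqrt D\big)^{(1+o(1))D}. \tag{1}
$$

The upper bound rests on the length of a path of successive projections. Güntürk and Thao [10] proved that this length is finite. Eamaz [11, Theorem 6] found the sharp bound in terms of the volume spanned by the normals, when these are linearly independent. Volumes also appear in [12], [13]. Volterra regressors are highly dependent, so we prove a volume bound for arbitrary finite families.

The lower bound is closest to the ill-conditioned binary matrices of Håstad [14] and of Alon and Vu [15], and to their polynomial analogues due to Podolskii [16] and to Babai, Hansen, Podolskii and Sun [17]. In those works the evaluation points are chosen freely, whereas a filter must process every shift of a single signal. Furthermore, to our knowledge, for degree at least two the exponent was known only up to a factor depending on the degree, even for freely chosen points. Our construction obeys the shift constraint and has the optimal leading constant.

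Sections II and III recall the algorithm and state the robustness criterion and the main theorem. The upper bound is proved in Section IV and the lower bound in Section V. Section VI gives a small example, and Section VII concludes the paper.

*Notation:* Boldface is used for vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. The bracket $[\![\,\cdot\,]\!]$ equals 1 if the enclosed statement holds and 0 otherwise. For a sequence $y$ on $\mathbb Z$, we write $(\tau^jy)(l)=y(l-j)$ and $\nabla y(l)=y(l)-y(l-1)$. A *jump* of $y$ is a position $l$ with $\nabla y(l)\ne0$.

## II. A short review on the DS-VNLMS algorithm

Let the regressor $\mathbf x(k)\in\mathbb R^D$ list the monomials of degrees $1,\dots,P$ in $x(k),\dots,x(k-N)$. For fixed $P$,

$$
D=\binom{N+P+1}{P}-1=(1+o(1))\frac{N^P}{P!}.
$$

We denote by $F_{\mathbf w}(y)$ the output of the filter $\mathbf w$ when its delay line holds $y(0),\dots,y(N)$. Thus, $F_{\mathbf w}$ ranges over all polynomials of degree at most $P$ without constant term. The input is defined for all $k\in\mathbb Z$, and adaptation starts at $k=0$.

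The desired signal is $d(k)=\mathbf w_*^T\mathbf x(k)+n(k)$, and the error signal is $e(k)=d(k)-\mathbf w^T(k)\mathbf x(k)$. Given $\bar\gamma\ge0$ and $\delta>0$, the algorithm keeps its coefficients if $|e(k)|\le\bar\gamma$. Otherwise, it sets

$$
\mathbf w(k+1)=\mathbf w(k)+\frac{e(k)-\bar\gamma\operatorname{sgn}e(k)}{\|\mathbf x(k)\|^2+\delta}\,\mathbf x(k). \tag{2}
$$

We write $\widetilde{\mathbf w}(k)=\mathbf w_*-\mathbf w(k)$ and $\widetilde e(k)=\widetilde{\mathbf w}^T(k)\mathbf x(k)$, so that $e(k)=\widetilde e(k)+n(k)$.

## III. Robustness criterion

Throughout, $|n(k)|\le C$, and the input takes integer values in $[-q,q]$ for an integer $q\ge1$. Put

$$
\varepsilon=\max\{C-\bar\gamma,0\},\qquad R=q^P\sqrt D .
$$

Every nonzero regressor satisfies $1\le\|\mathbf x(k)\|\le R$, and zero regressors leave the coefficients unchanged. Summing the energy inequality [4, Theorem 1] over the nonzero regressors therefore gives

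$$
\|\widetilde{\mathbf w}(K)\|^2\le\|\widetilde{\mathbf w}(0)\|^2+C^2K. \tag{3}
$$

For $\bar\gamma<C$, we define the *noise gain* $G$ as the supremum of $\|\widetilde{\mathbf w}(K)\|/\varepsilon$ over all such inputs, all such noise signals and all $K$, with $\widetilde{\mathbf w}(0)=\mathbf 0$. It measures how far the noise in excess of the threshold can move a perfect estimate.

**Theorem 1 (Noise gain of the DS-VNLMS).** *Fix $P\ge2$. As $N\to\infty$,*

$$
\log G=(1+o(1))\,D\log R,
$$

*uniformly in $q\ge1$, $\delta>0$ and $0\le\bar\gamma<C$. This remains true if the input is restricted to $\{0,1,q\}$ or, for $q=1$, to $\{-1,1\}$.*

Theorem 1 follows from Corollaries 1 and 2 below.

## IV. Robustness for quantized inputs

In this section, we first describe one iteration as a relaxed projection. We then bound the length of any path of such projections and deduce the global bound.

**Lemma 1 (Local form of the DS-VNLMS).** *If $\mathbf x(k)\neq\mathbf 0$, there are $\lambda(k)\in[0,1]$ and $|\zeta(k)|\le\varepsilon$ such that*

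$$
\widetilde{\mathbf w}(k+1)=\widetilde{\mathbf w}(k)-\lambda(k)\frac{\widetilde e(k)+\zeta(k)}{\|\mathbf x(k)\|^2}\,\mathbf x(k). \tag{4}
$$

*Proof.* Without an update, take $\lambda=0$. If $e>\bar\gamma$, then $0<e-\bar\gamma\le\widetilde e+\varepsilon$, and we take

$$
\zeta=\varepsilon,\qquad \lambda=\frac{e-\bar\gamma}{\widetilde e+\varepsilon}\cdot\frac{\|\mathbf x\|^2}{\|\mathbf x\|^2+\delta}.
$$

The case $e<-\bar\gamma$ is symmetric. ∎

When $\bar\gamma\ge C$, we have $\zeta=0$. Since $\lambda^2\le\lambda(2-\lambda)$, we recover the known monotonicity in the form

$$
\|\widetilde{\mathbf w}(k+1)\|^2\le\|\widetilde{\mathbf w}(k)\|^2-\|\mathbf w(k+1)-\mathbf w(k)\|^2. \tag{5}
$$

The *volume* of a set of vectors is the square root of its Gram determinant.

**Theorem 2 (Length of a path of projections).** *Let $\mathcal A\subset\mathbb R^D$ be a finite set of unit vectors whose linearly independent subsets all have volume at least $\Delta>0$. If $\mathbf y_k=(\mathbf I-\lambda_k\mathbf a_k\mathbf a_k^T)\mathbf y_{k-1}$ with $\mathbf a_k\in\mathcal A$ and $\lambda_k\in[0,1]$, then*

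$$
\sum_{k=1}^K\|\mathbf y_k-\mathbf y_{k-1}\|\le\frac{4^D}{\Delta}\|\mathbf y_0\|\qquad\text{for all }K.
$$

*Proof.* The sum is convex in each $\lambda_k$ separately. We may thus take $\lambda_k\in\{0,1\}$ and delete the steps with $\lambda_k=0$.

For a finite word $\omega$ over $\mathcal A$, let $V_\omega$ be the span of its letters and $\mathbf M_\omega$ the product of its projections. This matrix fixes $V_\omega^\perp$ pointwise. It has norm less than one on $V_\omega$, because a vector whose norm is preserved is moved by no step. Define

$$
\theta(\omega)=\det\big((\mathbf I-\mathbf M_\omega^T\mathbf M_\omega)|_{V_\omega}\big)\in(0,1],\qquad \rho(\omega)=\frac{\theta(\omega)}{\Delta(V_\omega)^2},
$$

where $\Delta(V)$ is the least volume of a basis of $V$ taken from $\mathcal A$. For the empty word, $\theta=\rho=1$.

*Step 1: adding a letter at either end does not decrease $\rho$.* Appending $\mathbf a$ adds $\mathbf b\mathbf b^T$ to $\mathbf I-\mathbf M_\omega^T\mathbf M_\omega$, where $\mathbf b=\mathbf M_\omega^T\mathbf a\in\mathbf a+V_\omega$. If $\mathbf a\in V_\omega$, then $\theta$ does not decrease. Otherwise, let $s=\operatorname{dist}(\mathbf a,V_\omega)$. By the Schur complement formula, $\theta$ is multiplied by $s^2$, while $\Delta(V_\omega+\mathbb R\mathbf a)\le s\Delta(V_\omega)$. Reversing a word transposes $\mathbf M_\omega$ and preserves $\theta$, which settles the other end. In particular, $\rho\ge1$.

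*Step 2: if $V_\omega=V_{\omega'}$, then*

$$
1-\theta(\omega\omega')\le(1-\theta(\omega))(1-\theta(\omega')). \tag{6}
$$

On the common span, put $\mathbf S=\mathbf I-\mathbf M_\omega\mathbf M_\omega^T$ and $\mathbf T=\mathbf I-\mathbf M_{\omega'}^T\mathbf M_{\omega'}$. Then

$$
\theta(\omega\omega')=\det(\mathbf S+\mathbf T-\mathbf S\mathbf T)=\theta(\omega)\theta(\omega')\det(\mathbf S^{-1}+\mathbf T^{-1}-\mathbf I).
$$

For positive semidefinite $\mathbf A$ and $\mathbf B$, each nonempty principal minor of $\mathbf A+\mathbf B$ is at least the sum of the corresponding minors of $\mathbf A$ and $\mathbf B$. Hence,

$$
\det(\mathbf I+\mathbf A+\mathbf B)\ge\det(\mathbf I+\mathbf A)+\det(\mathbf I+\mathbf B)-1 .
$$

Taking $\mathbf A=\mathbf S^{-1}-\mathbf I$ and $\mathbf B=\mathbf T^{-1}-\mathbf I$ gives (6).

*Step 3: induction on $m=\dim V_\omega$.* Let $\ell$ be the length of the path of $\omega$ started at $\mathbf y$. Let $E=\|\mathbf y\|^2-\|\mathbf M_\omega\mathbf y\|^2$, which is the sum of the squared step lengths. We claim that

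$$
\ell\le4^m\sqrt{\rho(\omega)E}. \tag{7}
$$

This is trivial for $m=0$. For $m\ge1$, we may assume $\mathbf y\in V_\omega$. Cut $\omega$ from the left into shortest words $\omega_1,\dots,\omega_f$ that span $V_\omega$, followed by a remainder that does not. Let $\ell_j,E_j,\theta_j$ refer to $\omega_j$. Without its last letter, $\omega_j$ spans a space of dimension $m-1$. The induction hypothesis, Step 1 and $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ give

$$
\ell_j\le4^{m-1}\sqrt{2\theta_jE_j}\,/\,\Delta(V_\omega).
$$

Put $\Sigma=\sum_j\theta_j$. The Cauchy–Schwarz inequality gives $\sum_j\sqrt{\theta_jE_j}\le\sqrt{\Sigma E}$.

For a second estimate, let $t_j$ and $t_{j+1}$ be the norms of the iterate before and after $\omega_j$. The eigenvalues whose product is $\theta_j$ lie in $(0,1]$, so $E_j=t_j^2-t_{j+1}^2\ge\theta_jt_j^2$. It follows that $\sqrt{\theta_jE_j}\le2(t_j-t_{j+1})$, and thus $\sum_j\sqrt{\theta_jE_j}\le2(t_1-t_{f+1})\le2\sqrt E$.

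By (6) and Step 1, $\theta(\omega)\ge1-\exp(-\Sigma)\ge\frac29\min\{\Sigma,4\}$. Therefore,

$$
\sum_j\ell_j\le4^{m-1}\frac{\sqrt{2\min\{\Sigma,4\}E}}{\Delta(V_\omega)}\le3\cdot4^{m-1}\sqrt{\rho(\omega)E}.
$$

By induction and Step 1, the remainder contributes at most $4^{m-1}\sqrt{\rho(\omega)E}$. This proves (7). The theorem follows from $\rho\le\Delta^{-2}$ and $E\le\|\mathbf y_0\|^2$. ∎

We pass to the coefficient error through a duality between path length and the response to bounded perturbations, which is also used in [11].

**Corollary 1 (Global robustness for quantized inputs).** *For all $P$, $N$, $q$ and $K$,*

$$
\|\widetilde{\mathbf w}(K)\|\le\|\widetilde{\mathbf w}(0)\|+\varepsilon\,(4R)^D. \tag{8}
$$

*Proof.* Delete the zero regressors and put $\mathbf a_k=\mathbf x(k)/\|\mathbf x(k)\|$. Independent integer vectors have Gram determinant at least one, so Theorem 2 applies with $\Delta=R^{-D}$. Given a unit vector $\mathbf y_K$, define $\mathbf y_k=(\mathbf I-\lambda(k)\mathbf a_k\mathbf a_k^T)\mathbf y_{k+1}$ backwards in time. By (4) and $\|\mathbf x(k)\|\ge1$,

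$$
\mathbf y_{k+1}^T\widetilde{\mathbf w}(k+1)\le\mathbf y_k^T\widetilde{\mathbf w}(k)+\varepsilon\|\mathbf y_{k+1}-\mathbf y_k\|.
$$

Sum over $k$, apply Theorem 2, and maximize over $\mathbf y_K$. ∎

## V. Limits of robustness

We now show that the exponent in (8) is optimal. The main task is to find an input on which a unit impulse can be fitted, but only with huge coefficients.

**Theorem 3 (An ill-conditioned input).** *Fix $P\ge2$ and $\eta\in(0,1)$. For all $N\ge N_0(P,\eta)$ and all $q\ge1$, there are an input with values in $\{0,1,q\}$ and period $L=O(N^{2P+1})$, and an instant $k_0$, with the following properties. The system*

$$
\mathbf w^T\mathbf x(k)=[\![\,k\equiv k_0\ (\mathrm{mod}\ L)\,]\!]\qquad\text{for all }k \tag{9}
$$

*has a solution. Every solution satisfies $|F_{\mathbf w}(y)|\ge\sqrt D\,R^{(1-\eta)D}$ for some binary $y$, and hence $\|\mathbf w\|\ge R^{(1-\eta)D}$. For $q=1$, the same holds with the alphabet $\{-1,1\}$.*

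The proof occupies Subsections A–C. We divide almost all coefficients of order $P$ into arrays that can be probed without interference. We then design input blocks that impose linear equations on these arrays. Finally, we choose equations under which almost every coefficient contributes a factor $R^{1-o(1)}$ to a single product. Implied constants depend only on $P$ and $\eta$.

### A. Dividing the kernel into arrays

Let $Q=15\cdot2^P(P+1)^2$. Choose distinct large primes $\pi_1,\dots,\pi_Q,r_1$, all greater than $4Q$, and put $r_0=\pi_1\cdots\pi_Q$ and $r=r_0r_1$. Two integers are *linked* if their difference is coprime to $r_0$. They are *apart* if their difference is at distance at least $2r_0$ from $r\mathbb Z$.

A *pattern* is a $P$-element subset of $\mathbb Z_r$ whose elements are pairwise linked and apart. The fraction of $P$-tuples that do not form a pattern is at most $\binom P2\big(\sum_a1/\pi_a+4/r_1\big)$. Translations act freely on patterns, because the order of a stabilizer divides both $P$ and $r$. Hence, if the primes are large enough, there are at least $(2h+2)2^P$ translation classes of patterns, for an integer $h\ge1$ with

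$$
2^{P+1}h\ge(1-\eta/2)\,r^{P-1}/P!. \tag{10}
$$

From now on, $r$ and $h$ are fixed. An *index* is a pair $i=(\nu,\sigma)$ with $0\le\nu\le2h+1$ and $\sigma\in\{0,1\}^P$. Two distinct indices are *neighbors* if their values of $\nu$ differ by at most 2 modulo $2h+2$.

The next lemma uses a sparse set that contains a translate of every small set, as in [18]. Here the Chinese remainder theorem supplies it.

**Lemma 2 (Placement of the arrays).** *There are integers $s_{i,0},\dots,s_{i,P}\in[0,r)$, for all indices $i$, such that:*

1. *The sets $\{s_{i,1},\dots,s_{i,P}\}$ are patterns from distinct translation classes.*
2. *For $p\ge1$, the integer $s_{i,0}$ is neither linked to $s_{i,p}$ nor congruent to it modulo $r_0$.*
3. *If $i,i'$ are neighbors, $0\le p,p'\le P$ and $j\in\{-1,0,1\}$, then $s_{i,p}$ and $s_{i',p'}+j$ are apart and not linked.*

*Proof.* Treat the indices one at a time. Take a pattern from an unused class, and choose $s_{i,0}\equiv s_{i,p}\pmod{\pi_p}$ for $p=1,\dots,P$. If $s_{i,0}\equiv s_{i,p}\pmod{r_0}$, then $s_{i,p}\equiv s_{i,p'}\pmod{\pi_{p'}}$ for $p'\ne p$, which is impossible in a pattern. This gives property 2.

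Now translate all $P+1$ integers by a common $u\in\mathbb Z_r$. With respect to the neighbors already treated, property 3 concerns at most $Q$ differences $u+f_1,u+f_2,\dots$. Choose $u$ modulo $r_0$ so that $\pi_a$ divides $u+f_a$ for every $a$. Among the $r_1$ lifts of $u$ to $\mathbb Z_r$, each difference violates apartness for at most four. Since $r_1>4Q$, some lift works. ∎

Let

$$
\Gamma=\{\mathbf m\in\mathbb Z^P:\ m_1\equiv\dots\equiv m_P\pmod r\}.
$$

We consider families $X=(X_i)$ of finitely supported arrays $X_i:\Gamma\to\mathbb R$. The entry $X_i(\mathbf m)$ is attached to the set of taps $\{s_{i,p}+m_p:1\le p\le P\}$. This set determines $i$ and $\mathbf m$, by property 1 and the freeness of translations.

### B. Imposing equations through the input

For $p\ge1$, property 2 gives an integer $b\equiv s_{i,0}\pmod{r_0}$ with $b<s_{i,p}<b+r_0$. Let $\chi^+_{i,p}$ and $\chi^-_{i,p}$ be the indicator sequences of $[s_{i,p},b+r_0)$ and $[b,s_{i,p})$, respectively. The sequence $\chi^\pm_{i,p}$ has a *main jump* of height $\pm1$ at $s_{i,p}$, and one *spare jump* congruent to $s_{i,0}$ modulo $r_0$. In this way, a nonnegative input can represent both signs.

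A *term* with index $i$ and base point $\mathbf m\in\Gamma$ is an expression

$$
\sum_{\mathbf c\in\mathbb Z^P}a_1(c_1)\cdots a_P(c_P)\,X_i(\mathbf m+r\mathbf c),
$$

where $a_p(c)\in\{0,\pm1,\pm q\}$, and $|m_p+rc|\le2N$ whenever $a_p(c)\ne0$. An *admissible form* $\Lambda$ is a sum of terms whose indices are pairwise neighbors and whose base points lie in $r\mathbb Z^P\cup(r\mathbb Z^P-\mathbf 1)$. We write $\Lambda_j(X)$ for its value after all base points are shifted by $j\mathbf 1$.

The *block* $y_\Lambda$ is the sum of the *pulses*

$$
|a_p(c)|\;\tau^{m_p+rc}\chi_{i,p}^{\operatorname{sgn}a_p(c)}
$$

over all terms, all $p$, and all $c$ with $a_p(c)\neq0$. By Lemma 2, the main jumps of different pulses are at distance at least $2r_0$. The pulses are therefore disjoint, and $y_\Lambda$ takes values in $\{0,1,q\}$. For $N\ge2r$, it is supported in $[-3N,3N]$. Lemma 2 also gives the following fact.

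(∗) *Two jumps of these pulses are linked only if they are main jumps from the same term with different values of $p$.*

A sequence is *silent* if it does not have $P$ pairwise linked jumps. Let $\mathcal S$ be the set of silent sequences with values in $\{0,1,q\}$, support in $[-3N,3N]$, and at most $2P$ jumps. Then $|\mathcal S|=O(N^{2P})$. We call $\mathbf w$ *quiet* if $F_{\mathbf w}(\tau^jy)=0$ for all $y\in\mathcal S$ and $j\in\mathbb Z$.

Since $F_{\mathbf w}$ has degree at most $P$, its polarization

$$
\Phi_{\mathbf w}(y_1,\dots,y_P)=\sum_{T\subseteq\{1,\dots,P\}}(-1)^{P-|T|}F_{\mathbf w}\Big(\sum_{p\in T}y_p\Big)
$$

is linear in each argument. We associate with any $\mathbf w$ the arrays

$$
X_i^{\mathbf w}(\mathbf m)=\Phi_{\mathbf w}\big(\tau^{m_1}\chi^+_{i,1},\dots,\tau^{m_P}\chi^+_{i,P}\big). \tag{11}
$$

They are supported in $[-2r,N]^P$, because (11) vanishes if one argument misses the delay line.

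**Lemma 3 (Blocks evaluate forms).**

*(a) If $\mathbf w$ is quiet and $\Lambda$ is admissible, then $F_{\mathbf w}(\tau^jy_\Lambda)=\Lambda_j(X^{\mathbf w})$ for all $j\in\mathbb Z$.*

*(b) Every family $X$ supported in $[1,N-r]^P$ equals $X^{\mathbf w}$ for some quiet $\mathbf w$.*

*Proof.* (a) For a set $T$ of pulses of $\tau^jy_\Lambda$, let $\phi(T)$ be the value of $F_{\mathbf w}$ on their sum. This is a multilinear polynomial of degree at most $P$ in the indicator variables of $T$. Call $T$ a *transversal* if it consists of $P$ pulses from one term, one for each $p$.

If $|T|\le P$ and $T$ is not a transversal, then by (∗) its sum is a shift of a member of $\mathcal S$, so $\phi(T)=0$. Hence, only the monomials of $\phi$ that correspond to transversals can be nonzero, and the coefficient of each is the value of $\Phi_{\mathbf w}$ on that transversal. Thus, $F_{\mathbf w}(\tau^jy_\Lambda)$ is the sum of these values.

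By linearity, the amplitudes $|a_p(c)|$ factor out. To determine the signs, replace one of the resulting unit pulses by the corresponding shift of $\chi^+_{i,p}+\chi^-_{i,p}$, which has only two spare jumps. All subset sums in $\Phi_{\mathbf w}$ are then shifts of members of $\mathcal S$, so $\Phi_{\mathbf w}$ vanishes. Consequently, exchanging $\chi^-$ for $\chi^+$ in one argument changes the sign of $\Phi_{\mathbf w}$. Each transversal therefore contributes $a_1(c_1)\cdots a_P(c_P)X_i^{\mathbf w}(\mathbf m+r\mathbf c+j\mathbf 1)$, as required.

(b) Define $\mathbf w$ by

$$
F_{\mathbf w}(y)=\sum_i\sum_{\mathbf m\in\Gamma}X_i(\mathbf m)\prod_{p=1}^P\nabla y(s_{i,p}+m_p). \tag{12}
$$

This is a homogeneous polynomial of degree $P$ in $y(0),\dots,y(N)$. The positions in each product are pairwise linked, so it vanishes on every silent sequence. In (11), the proper subset sums are silent. The full sum has exactly one set of $P$ pairwise linked jumps, namely $\{s_{i,p}+m_p\}$, and these jumps have height one. Since this set determines $(i,\mathbf m)$, we get $X^{\mathbf w}_i(\mathbf m)=X_i(\mathbf m)$. ∎

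### C. The amplifying equations

Let $J$ be the power of two in $[N/\log N,\,2N/\log N)$, and take $N$ so large that $rJ\le N/8$. We use a Golay pair [19], that is, two polynomials $A$ and $B$, each with $J$ coefficients equal to $\pm1$, such that

$$
A(z)A(z^{-1})+B(z)B(z^{-1})=2J.
$$

Such pairs arise from $(1,1)$ by the length-doubling step $(A,B)\mapsto(A+z^JB,\,A-z^JB)$. Put

$$
\mathbf U(z)=\begin{pmatrix}A(z)&B(z)\\B(z^{-1})&-A(z^{-1})\end{pmatrix},\qquad\text{so that}\qquad\mathbf U^T(z^{-1})\mathbf U(z)=2J\,\mathbf I .
$$

Let $z_p$ act on an array by adding $r$ to the $p$th coordinate of its argument. The operators

$$
\mathcal U=\bigotimes_{p=1}^Pq\,\mathbf U(z_p),\qquad\mathcal U^*=\bigotimes_{p=1}^Pq\,\mathbf U^T(z_p^{-1})
$$

act on the vectors of arrays $\mathbf X_\nu=(X_{(\nu,\sigma)})_\sigma$, and $\mathcal U^*\mathcal U=(2Jq^2)^P\mathbf I$. Our first equations are

$$
\mathbf X_{2a+1}=\mathcal U\mathbf X_{2a},\qquad\mathbf X_{2a+2}=\mathcal U^*\mathbf X_{2a+1}\qquad(0\le a<h). \tag{13}
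$$

They imply

$$
\mathbf X_{2h}=\kappa\mathbf X_0,\qquad\kappa=\big(q^P(2J)^{P/2}\big)^{2h}. \tag{14}
$$

Thus, (13) amplifies all entries of $\mathbf X_0$ in parallel. We next connect these amplifiers in series.

Let $M=\lfloor N/r\rfloor-2J$ and $\Omega=\Gamma\cap[rJ,\,r(J+M))^P$, so that $|\Omega|=rM^P$. Each line parallel to $\mathbf 1$ that meets $\Omega$ does so in one segment $\{\mathbf m+j\mathbf 1:0\le j<\ell\}$. The least coordinate of $\mathbf m$ is $rJ$, and the greatest coordinate of $\mathbf m+\ell\mathbf 1$ is $r(J+M)$. Hence, $\mathbf m\in r\mathbb Z^P$, $r$ divides $\ell$, and $\ell\le N$.

List all pairs of a segment and an element of $\{0,1\}^P$ as $(\mathbf m_\alpha,\ell_\alpha,\sigma_\alpha)$, for $\alpha=1,\dots,\alpha_*$. Let $\sigma$ cycle fastest, so that $\sigma_\alpha\ne\sigma_{\alpha+1}$. Note that $\sum_\alpha\ell_\alpha=2^P|\Omega|$. Let $g_\alpha(t)$, $\hat g_\alpha(t)$ and $u_\alpha(t)$ be the Laurent polynomials

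$$
\sum_{j\in\mathbb Z}X_{(\nu,\sigma_\alpha)}(\mathbf m_\alpha+j\mathbf 1)\,t^j
$$

for $\nu=0$, $2h$ and $2h+1$, respectively. The remaining equations are

$$
g_\alpha-t\,\hat g_\alpha-u_\alpha+t^{\ell_\alpha}u_{\alpha+1}=0\quad(1\le\alpha<\alpha_*),\qquad u_1=1. \tag{15}
$$

*Proof of Theorem 3.* We build the input, exhibit a solution, and then bound every solution from below.

*The input.* Each scalar equation of (13) at a point $\mathbf m\in r\mathbb Z^P\cap[-3N/2,3N/2]^P$ states that an admissible form with $2^P+1$ terms vanishes. For arrays supported in $[-2r,N]^P$, the diagonal shifts of these forms give all of (13). Indeed, the equation at $\mathbf m\in\Gamma$ is trivial unless $\mathbf m\in[-2r-rJ,\,N+rJ]^P$, and in that case $\mathbf m-m_1\mathbf 1$ is one of the listed points.

Likewise, the coefficient of $t^j$ on the left-hand side of each equation in (15) is $\Lambda_j(X)$ for an admissible form $\Lambda$ with four terms or one. Here we use $\sigma_\alpha\ne\sigma_{\alpha+1}$, the divisibility of $\ell_\alpha$ by $r$, and the fact that $2h,2h+1,0$ are consecutive modulo $2h+2$. Altogether, there are $O(N^P)$ forms.

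Take the blocks of these forms and all members of $\mathcal S$. Feed each such $y$ to the filter as $y(4N),y(4N-1),\dots,y(-4N)$, and repeat the whole list periodically. The period is $L=O(N^{2P+1})$. The delay line never meets the supports of two blocks at once, and it passes through every nonzero window of each block. Let $k_0$ be the instant at which it holds $y(0),\dots,y(N)$ for the block of the equation $u_1=1$. By Lemma 3(a), the system (9) says exactly that $\mathbf w$ is quiet and that $X^{\mathbf w}$ satisfies (13) and (15).

*Existence of a solution.* Take the constants $u_\alpha=\kappa^{\ell_1+\dots+\ell_{\alpha-1}}$ and the polynomials

$$
g_\alpha=u_\alpha\sum_{j=0}^{\ell_\alpha-1}(\kappa t)^j .
$$

These define $\mathbf X_{2h+1}$ and $\mathbf X_0$ on $\Omega$. Set them to zero elsewhere, and define the other arrays by (13). Then $\hat g_\alpha=\kappa g_\alpha$ by (14), and (15) is the formula for a geometric sum. Each $\mathbf X_{2a}$ is a multiple of $\mathbf X_0$, and $\mathcal U$ enlarges supports by at most $r(J-1)$ in each direction. All arrays are therefore supported in $[1,N-r]^P$, and Lemma 3(b) provides a solution of (9).

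*Size of every solution.* Let $\mathbf w$ solve (9). For the arrays $X^{\mathbf w}$, (14) and (15) give

$$
(1-\kappa t)\,g_\alpha=u_\alpha-t^{\ell_\alpha}u_{\alpha+1}.
$$

At $t=1/\kappa$ the left-hand side vanishes, so

$$
u_{\alpha_*}(1/\kappa)=\kappa^{\ell_1+\dots+\ell_{\alpha_*-1}}\ge\kappa^{2^P|\Omega|-N}.
$$

The exponents of $u_{\alpha_*}$ lie in $[-2N,N]$. By (11), each of its coefficients is a signed sum of $2^P$ values of $F_{\mathbf w}$ on binary sequences. Hence, some binary $y$ satisfies

$$
|F_{\mathbf w}(y)|\ge\frac{\kappa^{2^P|\Omega|-3N}}{2^P(3N+1)}. \tag{16}
$$

By (10) and $P\ge2$,

$$
2h\,(2^P|\Omega|-3N)=2^{P+1}h\,rM^P-O(N)\ge(1-\eta/2-o(1))D .
$$

Also, $\log\big(q^P(2J)^{P/2}\big)=(1-o(1))\log R$, uniformly in $q$. Therefore, the right-hand side of (16) exceeds $\sqrt D\,R^{(1-\eta)D}$ for large $N$. A binary regressor has norm at most $\sqrt D$, which gives the bound on $\|\mathbf w\|$.

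*The alphabet $\{-1,1\}$.* For $q=1$, replace $x$ by $2x-1$. The polynomial (12) depends only on differences, so $2^{-P}$ times our solution solves the new system. Conversely, suppose that $F$ solves the new system. Then $y\mapsto F(2y-1)$ has no constant term, because the zero window occurs in $x$ with target zero. It thus solves the old system, and (16) applies to it. ∎

*Remark.* Theorem 3 also gives the leading constant for the exact threshold functions studied in [17]. These are the zero sets in $\{0,1\}^{N+1}$ of integer polynomials of degree at most $P$. For fixed $P\ge2$, the largest coefficient that may be needed is $D^{(1/2+o(1))D}$.

For the lower bound, note that our solution for $q=1$ has integer coefficients. Any integer polynomial with the same zero set is a nonzero integer multiple of a solution of (9). The upper bound is the usual one. By Cramer's rule and Hadamard's inequality, the polynomials vanishing on the set have an integer basis with entries at most $(D+1)^{(D+1)/2}$ in magnitude. A random combination with multipliers in $\{1,\dots,2^{N+2}\}$ has no additional zero with probability at least $1/2$.

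### D. Convergence with an underestimated noise bound

It remains to show that the algorithm reaches these large coefficients. Let $\bar\gamma<C$, and consider a nonzero input of period $L$. Let $V$ be the span of its regressors, and define

$$
H=\max\{\|\mathbf v\|:\ \mathbf v\in V,\ |\mathbf v^T\mathbf x(k)|\le1\text{ for all }k\}.
$$

The *feasibility set* is $\Theta=\{\mathbf w:|d(k)-\mathbf w^T\mathbf x(k)|\le\bar\gamma\text{ for all }k\ge0\}$.

**Lemma 4 (Steering by bounded noise).** *Suppose that $|\mathbf v^T\mathbf x(k)|\le1$ for all $k$, and let*

$$
n(k)=(-1)^{\lfloor k/L\rfloor}\bar\gamma+\varepsilon\,\mathbf v^T\mathbf x(k). \tag{17}
$$

*Then $|n(k)|\le C$ and $\Theta=\mathbf w_*+\varepsilon\mathbf v+V^\perp$. The algorithm converges to the orthogonal projection $\mathbf w_\infty$ of $\mathbf w(0)$ onto $\Theta$. With $T=2L(1+\delta)^2R^2H^2$,*

$$
\|\mathbf w(2Lj)-\mathbf w_\infty\|^2\le(1-1/T)^j\,\|\mathbf w(0)-\mathbf w_\infty\|^2. \tag{18}
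$$

*Proof.* The bound on $n(k)$ is immediate. Put $\xi(k)=(-1)^{\lfloor k/L\rfloor}\bar\gamma$. In any $2L$ consecutive iterations, every regressor occurs with both $\xi=\bar\gamma$ and $\xi=-\bar\gamma$. The two constraints together say that $(\mathbf w-\mathbf w_*-\varepsilon\mathbf v)^T\mathbf x=0$, which identifies $\Theta$.

Let $\mathbf z(k)=\mathbf w_\infty-\mathbf w(k)\in V$ and $\beta_k=\|\mathbf w(k+1)-\mathbf w(k)\|$. Since $d(k)=\mathbf w_\infty^T\mathbf x(k)+\xi(k)$, inequality (5) applies with $\mathbf w_\infty$ as the unknown system. It gives $\|\mathbf z(k+1)\|^2\le\|\mathbf z(k)\|^2-\beta_k^2$. For a nonzero regressor, (2) gives $|e(k)|-\bar\gamma\le(1+\delta)R\beta_k$.

Fix $k_1$ and a nonzero regressor $\mathbf x$. Choose $k\in[k_1,k_1+2L)$ with $\mathbf x(k)=\mathbf x$ and $\xi(k)\,\mathbf z^T(k_1)\mathbf x\ge0$. Then

$$
|\mathbf z^T(k_1)\mathbf x|=|\mathbf z^T(k_1)\mathbf x+\xi(k)|-\bar\gamma\le|e(k)|-\bar\gamma+R\sum_{a=k_1}^{k-1}\beta_a\le(1+\delta)R\sum_{a=k_1}^{k_1+2L-1}\beta_a .
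$$

By the definition of $H$ and the Cauchy–Schwarz inequality,

$$
\|\mathbf z(k_1)\|^2\le T\big(\|\mathbf z(k_1)\|^2-\|\mathbf z(k_1+2L)\|^2\big).
$$

This proves (18), and convergence follows because $\|\mathbf z(k)\|$ is nonincreasing. ∎

**Corollary 2 (Limit of global robustness).** *Let $\bar\gamma<C$, and take the input of Theorem 3 with the noise*

$$
n(k)=(-1)^{\lfloor k/L\rfloor}\bar\gamma+\varepsilon\,[\![\,k\equiv k_0\ (\mathrm{mod}\ L)\,]\!].
$$

*Then $\Theta$ is nonempty, and each of its points is at distance at least $\varepsilon R^{(1-\eta)D}$ from $\mathbf w_*$. The DS-VNLMS algorithm converges to such a point from every initial vector, including $\mathbf w_*$.*

*Proof.* Apply Lemma 4 with a solution $\mathbf v$ of (9). For every $\mathbf w\in\Theta$, the vector $(\mathbf w-\mathbf w_*)/\varepsilon$ also solves (9). ∎

Since $\eta$ is arbitrary, Corollaries 1 and 2 prove Theorem 1.

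The signals in Corollary 2 are fixed in advance, and the noise exceeds the threshold at most once per input period. The data are consistent with the assumption $|n(k)|\le\bar\gamma$, so they cannot reveal that the threshold is too small. Any other set-membership algorithm that approaches $\Theta$ incurs the same lower bound. By Theorem 3, the error is also visible at the filter output on a suitable binary test input.

**Corollary 3 (Sharpness of the energy bound).** *Fix $P\ge2$ and $\eta\in(0,1)$, and let $\bar\gamma<C$. For all large $N$, there are a binary input, a noise signal bounded by $C$, and a horizon $K\ge D^{(1-\eta)D}$ such that $\widetilde{\mathbf w}(0)=\mathbf 0$ leads to*

$$
\|\widetilde{\mathbf w}(K)\|^2\ge\frac{c\,\varepsilon^2K}{(1+\delta)^2D^6},\qquad c=c(P,\eta)>0.
$$

*Proof.* Take the input of Theorem 3 with $q=1$. The projection onto $V$ of a solution of (9) is again a solution, so $H^2\ge D^{(1-\eta)D}$. Apply Lemma 4 with a vector $\mathbf v\in V$ attaining $H$, so that $\mathbf w_\infty=\mathbf w_*+\varepsilon\mathbf v$. For $K=2L\lceil2T\rceil$, (18) gives $\|\widetilde{\mathbf w}(K)\|\ge\varepsilon H/2$. Finally,

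$$
H^2\le K\le12(1+\delta)^2L^2DH^2,\qquad L^2D=O(N^{5P+2})=O(D^6).\qquad∎
$$

Therefore, the factor $K$ in (3) cannot be replaced by $2^{O(D)}K^{\beta}$ for any fixed $\beta<1$, even for binary inputs. The horizon in Corollary 3 is essentially the longest possible, since by (8) the squared error never exceeds $\varepsilon^2(16D)^D$.

## VI. A numerical example

The memory length $N_0$ in Theorem 3 is very large. The following weaker construction, which can be checked by hand, shows that large gains already occur at ordinary sizes.

Let $P=2$ and $N\ge7$. The input cycles through seven blocks, each padded with zeros to length $2N+1$:

- a single sample of height $1$, and a single sample of height $q$;
- three pairs of unit samples, at distances $1$, $N-3$ and $N-2$;
- the heights $(1,q,1)$ at the positions $(0,2,3)$;
- the heights $(1,q,1,1)$ at the positions $(3-N,0,1,3)$.

We require output one for the last block shifted by $-1$, and output zero at all other instants of the period.

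Let $w_2(l,l')$ be the coefficient of $x(k-l)x(k-l')$, taken as zero if a tap lies outside $[0,N]$. The first five blocks force the single-sample contributions, and the coefficients with lags $1$, $N-3$ and $N-2$, to vanish. The last two blocks then give, for all $j$,

$$
q\,w_2(j,j+2)+w_2(j,j+3)=0,
$$

$$
w_2(j+1,j+3)+q\,w_2(j,j+3)+[\![\,j=N-3\,]\!]\,w_2(0,N)=[\![\,j=-1\,]\!].
$$

These equations are solvable. They force $w_2(j,j+2)=q^{2j}$ for $0\le j\le N-3$, together with $w_2(N-2,N)=0$ and $w_2(0,N)=q^{2N-4}$.

For $q=2$ and $N=32$, the input has three levels and period $455$. By Lemma 4, the algorithm converges to an estimate in which one coefficient is wrong by $2^{60}(C-\bar\gamma)$.

## VII. Conclusions

In this paper, the worst-case noise gain of the DS-VNLMS algorithm with quantized inputs has been determined up to a factor $1+o(1)$ in the exponent. A threshold $\bar\gamma\ge C$ prevents any growth of the coefficient error, whereas every smaller threshold admits the error (1). The same lower bound applies to all estimates in the feasibility set. It also shows that the dependence on time in the energy bound of [4] cannot be reduced to a smaller power without a superexponential factor in $D$.

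These are worst-case results, and (3) shows that the largest errors take extremely long to build up. The lower bound concerns a fixed order $P\ge2$ and growing memory. For linear filters, Corollary 1 still holds, but we have not determined whether its exponent is optimal.
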